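\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=31mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\M}{\mathsf M}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Sharp sparsity of regularized optimal transport\\ without regularity of the transport map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal transport in $\R^d$ with quadratic cost and an $L^p$ penalty, $1<p\le2$, has a sparse optimizer $\pi_\e$. For regular marginals whose Brenier map is a smooth diffeomorphism, each conditional measure $\pi_\e(\cdot\mid x)$ lives on a set of volume of order $\e^{d/(d(p-1)+2)}$. For nonconvex targets, however, the Brenier map need not even be continuous.

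We determine the worst-case size of these sets, measured by the target marginal, with no assumption on the map and for all $d\ge2$. For compactly supported marginals with bounded densities it is of order $\e^{d/(dp+1)}$. If the densities are also bounded below, the target is a Lipschitz domain and $x$ is interior to the source, it is an explicit intermediate power of $\e$, attained by a ball and an annulus. For $d=p=2$ the three exponents are $1/2$, $2/5$ and $5/12$. The upper bound of the smooth case persists for bounded source densities when the target is a finite mixture of log-concave densities. For a target comparable to Lebesgue measure on a bounded connected $C^2$ domain, it holds uniformly over compactly supported sources of density at most one if and only if the domain is convex.
\end{abstract}

\section{Introduction}

Let $\lambda,\mu$ be probability measures on $\R^d$, $d\ge2$, and let $\Pi(\lambda,\mu)$ be the set of their couplings. Given $p\in(1,2]$ and $\e>0$, the regularized optimal transport problem is
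\begin{equation}\label{ROT}\tag{ROT}
\inf_{\pi\in\Pi(\lambda,\mu),\ \pi\ll\lambda\otimes\mu}\ \int\frac12\|x-y\|^2\dd\pi+\frac{\e}{p-1}\int\Big[\Big(\frac{\mathrm d\pi}{\mathrm d(\lambda\otimes\mu)}\Big)^p-1\Big]\dd(\lambda\otimes\mu).
\end{equation}
Put $q=p/(p-1)$. For compactly supported marginals there are convex potentials $\varphi,\psi$, depending on $\e$, such that the minimizer $\pi_\e$ has density
\begin{equation}\label{eq:density}
\rho_\e(x,y)=\Big(\frac{\xi(x,y)_+}{q\e}\Big)^{q-1},\qquad \xi(x,y)=\langle x,y\rangle-\varphi(x)-\psi(y),
\end{equation}
with respect to $\lambda\otimes\mu$ (see \cite{Nutz,GEN}). Unlike the entropic density, $\rho_\e$ can vanish, and this is a main reason for using \eqref{ROT}. The sparsity of $\pi_\e$ is described by the sections
\[
\cS_x=\{y:\xi(x,y)>0\}\qquad\text{and}\qquad\cT_y=\{x:\xi(x,y)>0\}.
\]
If $\pi_\e$ is viewed as a matrix, $\mu(\cS_x)$ is the proportion of nonzero entries in row $x$.

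Set $\ell=\e^{1/(d(p-1)+2)}$. For $p=2$, sharp bounds on the sections were first found on the line \cite{GN} and for self-transport \cite{WX}. Using the Hessian estimates of \cite{GK}, Gonz\'alez-Sanz, Gvalani and Koch \cite{GGK} proved that interior sections are comparable to balls of radius $\ell$ when the densities are H\"older continuous and positive and the Brenier map is bi-$C^{1,\alpha}$. This has since been extended to the boundary in \cite{GNI,CKX}, and the limiting shape for $p=2$ was identified in \cite{GNII}. In all these results the Brenier map is a diffeomorphism. Such regularity is available for smooth convex domains, but the map can be discontinuous once the target is nonconvex \cite{Caf}. Without regularity, Yang \cite{Yang} showed that the \emph{average} row still has the expected size: for compactly supported bounded densities,
\begin{equation}\label{eq:average}
\int\mu(\cS_x)\dd\lambda(x)\approx\ell^d\qquad\text{as }\e\to0.
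\end{equation}
This gives no bound on individual rows, in particular on those at the singularities of the map.

We show that every row is sparse, but that the rate $\ell^d$ can fail by a power of $\e$, even for uniform measures on smooth domains. The optimal bounds for the largest row are as follows. The source always has a bounded density, and the precise assumptions are in Section~\ref{sec:main}.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{p{8.2cm}|c|c}
Setting & Bound on $\mu(\cS_x)$ & $d=p=2$\\\hline
Target a finite mixture of log-concave densities & $\ell^d$ & $\e^{1/2}$\\
Lipschitz target, densities bounded above and below, $x$ interior to the source & $\ell^{\,d-\frac{d(d-1)}{p(d+1)}}$ & $\e^{5/12}$\\
Bounded densities with compact supports & $\e^{\frac d{dp+1}}$ & $\e^{2/5}$
\end{tabular}
\end{center}
We also prove that, among connected $C^2$ targets, the rate $\ell^d$ holds uniformly in the source exactly for the convex ones. Convexity of the target thus has a role in sparsity similar to its role in Caffarelli's regularity theory. Our bounds concern the measure of the sections because their diameters need not tend to zero; for the annulus in Section~\ref{sec:examples}, one section contains the whole inner boundary.

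The proofs use neither Hessian bounds nor a comparison with the unregularized problem. They rest on an affine invariant inequality, valid for every $\e$, which bounds $\mu(\cS_x)$ in terms of the isotropic constant of $\mu|_{\cS_x}$ (Proposition~\ref{prop:key}). Its model is the classical volume estimate for sections of the Monge--Amp\`ere equation, where the gradient image of the inner part of a section is placed inside a multiple of the polar body (see \cite{Fig}). There are two additional difficulties here. The measure $\mu$ may charge only a thin layer near the boundary of $\cS_x$, and the mass at $y$ is spread over $\cT_y$ rather than sent to $\nabla\psi(y)$. Lemmas~\ref{lem:good} and~\ref{lem:mass} deal with them.

\paragraph{Organization} Section~\ref{sec:notation} fixes notation, Section~\ref{sec:main} states the results, and Section~\ref{sec:prelim} collects the tools. The upper bounds and the characterization of convexity are proved in Section~\ref{sec:proofs}. The examples showing sharpness are in Section~\ref{sec:examples}. Two limiting arguments are deferred to Appendix~\ref{app}.

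\section{Notation}\label{sec:notation}

Throughout, $d\ge2$, $p\in(1,2]$ and
\[
s=q-1=\frac1{p-1}\ge1,\qquad \ell=\e^{\frac1{d(p-1)+2}},\qquad\text{so that}\quad\e^s=\ell^{2s+d}.
\]
We write $\|\cdot\|$ for the Euclidean norm, $\B(x,r)$ for open balls, $|E|$ for Lebesgue measure, and $t_\pm=\max(\pm t,0)$. An absolutely continuous measure and its density share the same symbol. The supports of $\lambda$ and $\mu$ are $\Omega_0$ and $\Omega_1$. The relation $A\lesssim B$ means $A\le CB$, where the dependence of $C$ is specified in each proof and never includes $\e$. We write $A\approx B$ if $A\lesssim B\lesssim A$.

For a finite nonzero measure $\nu$ with bounded density and compact support, $\bar\nu$ is its normalization to a probability measure, and
\[
\Theta(\nu)=\|\bar\nu\|_\infty\,(\det\Cov\bar\nu)^{1/2}
\]
is the $d$-th power of its isotropic constant. The size of the largest row of $\pi_\e$ is
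\[
\M_\e(\lambda,\mu)=\esssup_x\ \mu(\{y:\rho_\e(x,y)>0\}),
\]
where the essential supremum is taken with respect to $\lambda$. For compact supports, $x\mapsto\mu(\cS_x)$ is lower semicontinuous, so $\M_\e(\lambda,\mu)=\sup_{x\in\Omega_0}\mu(\cS_x)$.

\section{Main results}\label{sec:main}

In this section $\lambda$ and $\mu$ are probability measures. Exchanging them gives the corresponding statements for $\lambda(\cT_y)$.

\begin{theorem}[Bounded densities]\label{thm:general}
Let $\lambda,\mu$ have bounded densities and compact supports. For every $\e>0$ and every $x\in\Omega_0$,
\begin{equation}\label{eq:general}
\mu(\cS_x)\le C(d,p)\Big(\|\lambda\|_\infty\|\mu\|_\infty^d\diam(\Omega_1)^{d(d-1)}\Big)^{\frac1{dp+1}}\ \e^{\frac d{dp+1}}.
\end{equation}
The exponent is optimal. If $\lambda$ is uniform on the unit ball, there is a measure $\mu$, uniform on a compact set, with $\limsup_{\e\to0}\e^{-d/(dp+1)}\M_\e(\lambda,\mu)>0$.
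\end{theorem}

The extremal target contains very thin shells. To exclude these, consider the following conditions on the compactly supported marginals and a point $x_0\in\Omega_0$, with constants $\Lambda\ge1$ and $\delta>0$.
\begin{enumerate}[label=(H\arabic*),leftmargin=3.5em]
\item\label{H1} $\|\lambda\|_\infty$, $\|\mu\|_\infty$ and $\diam(\Omega_1)$ are at most $\Lambda$.
\item\label{H2} $\mu(\B(y,r))\ge r^d/\Lambda$ for all $y\in\Omega_1$ and $r\in(0,1]$.
\item\label{H3} $\lambda\ge1/\Lambda$ a.e.\ on $\conv(\Omega_0)\cap\B(x_0,\delta)$.
\end{enumerate}
Suppose that both densities are bounded above and away from zero on their supports. Then \ref{H2} holds if $\Omega_1$ is a finite union of closed Lipschitz domains. Condition \ref{H3} holds uniformly on compact subsets of the interior of $\Omega_0$, and on all of $\Omega_0$ if this set is convex.

\begin{theorem}[Lipschitz targets]\label{thm:lipschitz}
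Assume \ref{H1}--\ref{H3}. For every $\e\in(0,1]$,
\begin{equation}\label{eq:lipschitz}
\mu(\cS_{x_0})\le C(d,p,\Lambda,\delta)\,\ell^{\beta},\qquad\beta=d-\frac{d(d-1)}{p(d+1)}.
\end{equation}
The exponent is optimal. If $\lambda$ is uniform on the unit ball and $\mu$ is uniform on $\{1\le\|y\|\le2\}$, then $\mu(\cS_0)\approx\ell^\beta$ for all small $\e$.
\end{theorem}

The next result gives a class of targets for which the upper bound of the smooth theory holds in every row. It contains finite mixtures of nondegenerate Gaussians, and densities bounded above and below on a finite union of convex bodies. The Brenier map onto such a target can be discontinuous.

\begin{theorem}[Log-concave mixtures]\label{thm:mixture}
Let $\lambda$ have a bounded density and finite second moment. Suppose that $\sum_{i=1}^N\mu_i\le\mu\le A\sum_{i=1}^N\mu_i$ for some $A\ge1$ and integrable log-concave functions $\mu_i$. For every $\e>0$,
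\[
\M_\e(\lambda,\mu)\le C(d,p)\,AN\,\big(\|\lambda\|_\infty\|\mu\|_\infty\big)^{\frac1{d(p-1)+2}}\ \ell^d.
\]
\end{theorem}

By \eqref{eq:average}, the order $\ell^d$ is exact as $\e\to0$ for every compactly supported pair covered by this theorem. In particular, nonconvex polyhedral targets cause no loss. The situation is different for smooth boundaries. Define
\[
\M^*_\e(\mu)=\sup\big\{\M_\e(\lambda,\mu):\ \lambda\text{ compactly supported},\ \lambda(\R^d)=\mu(\R^d),\ \|\lambda\|_\infty\le1\big\}.
\]
The supremum is taken separately for each $\e$, and the supports of the sources are not confined to a common ball.

\begin{theorem}[Characterization of convexity]\label{thm:convexity}
Let $\Omega_1$ be the closure of a bounded connected open set with $C^2$ boundary, and let the density of $\mu$ be bounded above and away from zero on $\Omega_1$. Then $\limsup_{\e\to0}\ell^{-d}\M_\e^*(\mu)<\infty$ if and only if $\Omega_1$ is convex.
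\end{theorem}

All the upper bounds are based on the following inequality.

\begin{proposition}\label{prop:key}
Let $\lambda,\mu$ have compact supports, and let $\lambda$ have a bounded density. Let $\e>0$ and $x_0\in\R^d$, and let $\nu\le\mu$ be a nonzero measure with bounded density that is concentrated on $\cS_{x_0}$. Then
\[
\nu(\R^d)^{d(p-1)+2}\le C(d,p)\,\e^d\,\|\lambda\|_\infty\|\nu\|_\infty\,\Theta(\nu)^{d-1}.
\]
\end{proposition}

\section{Preliminaries}\label{sec:prelim}

\subsection{Regularized optimal transport}

We will also use \eqref{ROT} for finite measures of equal mass $M>0$. Normalizing them only replaces $\e$ by $\e M^{1-p}$.

\begin{proposition}\label{prop:system}
Let $\lambda,\mu$ be compactly supported measures of equal finite positive mass. Then \eqref{ROT} has a unique minimizer. It is given by \eqref{eq:density} for convex functions $\varphi,\psi:\R^d\to\R$ such that
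\begin{equation}\label{eq:system}
\int\xi(x,\cdot)_+^s\dd\mu=(q\e)^s=\int\xi(\cdot,y)_+^s\dd\lambda\qquad\text{for all }x,y\in\R^d.
\end{equation}
If $\Omega_0$ is connected, $(\varphi,\psi)$ is unique up to opposite additive constants.
\end{proposition}

\begin{proof}
Existence of Lipschitz potentials satisfying \eqref{eq:system} on the supports, and the uniqueness statements, are in \cite[Lemma~2.2]{Yang}; see also \cite{GEN}. As in \cite[Proposition~3.1]{CKX}, extend $\varphi$ by letting $\varphi(x)$ be the unique $t$ at which $F(x,t)=\int(\langle x,y\rangle-t-\psi(y))_+^s\dd\mu(y)$ equals $(q\e)^s$. The epigraph of $\varphi$ is $\{F\le(q\e)^s\}$, which is convex because $s\ge1$. The same applies to $\psi$.
\end{proof}

We always use these extensions. Thus $\xi$ is concave in each variable on $\R^d$, and the sections are open convex subsets of $\R^d$. For $y\in\R^d$ define the probability measure
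\[
w_y(\mathrm dx)=Z_y^{-1}\,\xi(x,y)^{s-1}\mathbf 1_{\cT_y}(x)\,\lambda(\mathrm dx),\qquad Z_y=\int_{\cT_y}\xi(\cdot,y)^{s-1}\dd\lambda,
\]
and let $b(y)$ be its barycenter. The gradient formula of \cite[Proposition~4.2]{GGK} reads $\nabla\psi=b$. We need a version with a remainder.

\begin{lemma}\label{lem:bregman}
For all $y,y'\in\R^d$,
\begin{equation}\label{eq:bregman}
\int\xi(x,y')_-\dd w_y(x)\le\psi(y')-\psi(y)-\langle b(y),y'-y\rangle.
\end{equation}
In particular, $b(y)$ is a subgradient of $\psi$ at $y$, and it lies in the closed convex hull of $\cT_y\cap\Omega_0$.
\end{lemma}

\begin{proof}
For real $a,a'$, convexity gives $(a')_+^s-a_+^s\ge s\,a^{s-1}\mathbf 1_{a>0}\,(a'_+-a)$. Take $a=\xi(x,y)$ and $a'=\xi(x,y')$, and integrate against $\lambda$. By \eqref{eq:system},
\[
\int\xi(\cdot,y')_+\dd w_y\le\int\xi(\cdot,y)\dd w_y.
\]
Subtracting $\int\xi(\cdot,y')\dd w_y$ from both sides gives \eqref{eq:bregman}.
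\end{proof}

It follows that $\psi$ is Lipschitz with constant $\max_{\Omega_0}\|x\|$. By symmetry, $\varphi$ is Lipschitz with constant $\max_{\Omega_1}\|y\|$.

\subsection{Convex analysis}

The following facts are standard.

\begin{lemma}\label{lem:convex}
Let $U\subset\R^d$ be bounded and convex, with $|U|>0$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $u\ge0$ is concave on $U$ and $x_*\in U$, then $u\ge u(x_*)/2$ on $(U+x_*)/2$, a subset of $U$ of volume $2^{-d}|U|$.
\item The supremum of a norm over $U$ is at most $2\cdot4^d$ times its mean over $U$.
\item If $u:\R^d\to\R$ is concave, $P=\prod_jI_j$ is a box and $\tau>0$, then
\[
\int_{P\cap\{0<u\le\tau\}}|\partial_iu|\dd y\le2\tau\prod_{j\ne i}|I_j|.
\]
\item If $\nu$ has a log-concave density, then $\Theta(\nu)\le C(d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate. For (ii), let $z$ maximize the norm over $\overline U$. On $(3z+U)/4\subset\overline U$ the norm is at least half its maximum. For (iii), the restriction of $\min(u_+,\tau)$ to a line is unimodal with values in $[0,\tau]$, so its total variation is at most $2\tau$; now apply Fubini's theorem. Finally, $\Theta$ is affine invariant, and a log-concave probability density with identity covariance is bounded by a dimensional constant \cite[Theorem~5.14]{LV}.
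\end{proof}

\section{Proofs of results}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:key}}\label{sec:key}

In this subsection constants depend only on $d$ and $p$. Separate translations of the two variables, and a common rotation, preserve the form of $\xi$ and the system \eqref{eq:system}. We may therefore assume that $x_0=0$ and that $\bar\nu$ has barycenter $0$. Put
\[
m=\nu(\R^d),\qquad h=q\e\,m^{1-p},\qquad u=\xi(0,\cdot)=-\varphi(0)-\psi.
\]
Since $(q\e)^s=h^sm$ and $\nu\le\mu$, Jensen's inequality and \eqref{eq:system} give
\begin{equation}\label{eq:height}
\int\xi(x,\cdot)_+\dd\bar\nu\le h\qquad\text{for all }x\in\R^d.
\end{equation}
As $u>0$ holds $\nu$-a.e., we have in particular $\int|u|\dd\bar\nu\le h$.

We measure source points in the norm
\[
\|x\|_\nu=\int|\langle x,y\rangle|\dd\bar\nu(y),
\]
which is the support function of the centroid body of $\bar\nu$. By John's theorem, after a rotation there is a matrix $W=\operatorname{diag}(a_1,\dots,a_d)$, $0<a_1\le\dots\le a_d$, with
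\[
\|Wx\|\le\|x\|_\nu\le\sqrt d\,\|Wx\|.
\]
Set $V=\det W$ and $\theta=V\|\bar\nu\|_\infty$. The Cauchy--Schwarz inequality gives $W^2\le\Cov\bar\nu$. Hence
\begin{equation}\label{eq:volume}
\theta\le\Theta(\nu),\qquad a_1\|x\|\le\|x\|_\nu,\qquad|\{x:\|x\|_\nu\le R\}|\lesssim R^d/V.
\end{equation}

We first show that $w_y$ is concentrated near $x_0$ for half of the points $y$ in the section.

\begin{lemma}\label{lem:good}
There is a Borel set $G\subset\Omega_1\cap\{0<u\le8h\}$ with $\bar\nu(G)\ge1/2$ such that, at every $y\in G$, the function $u$ is differentiable and
\[
g(y):=h+|\langle\nabla u(y),y\rangle|\lesssim h\theta,\qquad\int\|x\|_\nu\dd w_y(x)\le20\,g(y).
\]
\end{lemma}

\begin{proof}
Let $P=\prod_i[-8d^{3/2}a_i,8d^{3/2}a_i]$. Since $\int|y_i|\dd\bar\nu\le\sqrt d\,a_i$, Markov's inequality gives $\bar\nu(P)\ge7/8$. This forces $\theta\gtrsim1$. Also $\bar\nu(u>8h)\le1/8$, so $F=P\cap\{0<u\le8h\}$ satisfies $\bar\nu(F)\ge3/4$. By Lemma~\ref{lem:convex}(iii),
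\[
\int_F|\langle\nabla u(y),y\rangle|\dd\bar\nu(y)\lesssim\|\bar\nu\|_\infty\sum_ia_i\int_F|\partial_iu|\dd y\lesssim h\theta.
\]
Using Markov's inequality again, we find a set $G\subset F\cap\Omega_1$ of differentiability points with $\bar\nu(G)\ge1/2$, on which $g\lesssim h\theta$.

For fixed $x$, the function $L=\xi(x,\cdot)-u$ differs from $\langle x,\cdot\rangle$ by a constant. As $\bar\nu$ is centered, this constant is $\int L\dd\bar\nu$. Therefore, by \eqref{eq:height},
\[
\|x\|_\nu\le2\int|L|\dd\bar\nu\le4h+2\int\xi(x,y')_-\dd\bar\nu(y').
\]
Let $y\in G$, so that $b(y)=-\nabla u(y)$. Integrating against $w_y$ and applying \eqref{eq:bregman}, we obtain
\begin{align*}
\int\|x\|_\nu\dd w_y(x)&\le4h+2\int\big(u(y)-u(y')+\langle\nabla u(y),y'-y\rangle\big)\dd\bar\nu(y')\\
&\le4h+2u(y)+2|\langle\nabla u(y),y\rangle|\le20\,g(y).\qedhere
\end{align*}
\end{proof}

The conditional law of $\pi_\e$ given $y$ is proportional to $\xi(\cdot,y)\,w_y$, and it could put most of its mass where $w_y$ puts little. We get around this by integrating against Lebesgue measure, for which the concavity of $\xi(\cdot,y)$ can be used.

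\begin{lemma}\label{lem:mass}
Suppose that $\xi(0,y)>0$ and $\int\|x\|_\nu\dd w_y(x)\le R/2$. Then, with $E=\{x:\|x\|_\nu\le R\}$,
\[
(q\e)^s\le3\cdot2^{d+s}\,\|\lambda\|_\infty\int_E\xi(x,y)_+^s\dd x.
\]
\end{lemma}

\begin{proof}
Let $H=\max_E\xi(\cdot,y)>0$ and $U=E\cap\cT_y$. For $x\notin E$ put $t=R/\|x\|_\nu$. Concavity and $\xi(0,y)>0$ give $H\ge\xi(tx,y)\ge t\,\xi(x,y)$. Thus $\xi(x,y)\le H(1+\|x\|_\nu/R)$ for all $x$, and
\[
(q\e)^s=Z_y\int\xi(\cdot,y)\dd w_y\le\tfrac32HZ_y.
\]
Since $w_y(E)\ge1/2$, we have $Z_y\le2\|\lambda\|_\infty H^{s-1}|U|$. Finally, Lemma~\ref{lem:convex}(i) gives $H^s|U|\le2^{d+s}\int_E\xi(x,y)^s_+\dd x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
By Lemma~\ref{lem:good}, Lemma~\ref{lem:mass} applies to all $y\in G$ with a common radius $R\approx h\theta$. Integrate its conclusion over $G$ against $\nu\le\mu$. Since \eqref{eq:system} holds for every $x\in E$, whether or not $x\in\Omega_0$,
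\[
\frac m2(q\e)^s\lesssim\|\lambda\|_\infty\int_E\int\xi(x,y)^s_+\dd\mu(y)\dd x=\|\lambda\|_\infty|E|\,(q\e)^s.
\]
By \eqref{eq:volume}, $m\lesssim\|\lambda\|_\infty(h\theta)^d/V$. Substituting $V=\theta m/\|\nu\|_\infty$ gives
\[
m^2\lesssim\|\lambda\|_\infty\|\nu\|_\infty\,h^d\,\theta^{d-1}.
\]
The claim follows from $h=q\e m^{1-p}$ and $\theta\le\Theta(\nu)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:general} and~\ref{thm:mixture}}

\begin{proof}[Proof of \eqref{eq:general}]
Take $\nu=\mu|_{\cS_x}$, whose mass $m$ is positive by \eqref{eq:system}. Then $\Theta(\nu)\le\|\mu\|_\infty\diam(\Omega_1)^d/m$. Insert this in Proposition~\ref{prop:key} and note that $d(p-1)+2+(d-1)=dp+1$. Optimality is shown in Section~\ref{sec:examples}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
Suppose first that the supports are compact. Since $\cS_x$ is convex, each $\nu_i=\mu_i|_{\cS_x}\le\mu$ is log-concave or zero. Proposition~\ref{prop:key} and Lemma~\ref{lem:convex}(iv) give
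\[
\mu_i(\cS_x)^{d(p-1)+2}\le C(d,p)\,\e^d\|\lambda\|_\infty\|\mu\|_\infty,
\]
and we sum over $i$. In general, the normalized restrictions of $\lambda$ and $\mu$ to $\B(0,n)$ satisfy the assumptions with the same $A$ and $N$. We let $n\to\infty$ using Lemma~\ref{lem:approx}(i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lipschitz}}

Here constants depend on $d,p,\Lambda,\delta$. We keep the normalization and notation of Section~\ref{sec:key}, with $\nu=\mu|_{\cS_{x_0}}$. Since $h/m=q\e m^{-p}$ and $\e\,\ell^{-2/(d+1)}=\ell^{p\beta}$, the bound \eqref{eq:lipschitz} is equivalent to
\begin{equation}\label{eq:goal}
(h/m)^{d+1}\gtrsim\ell^2.
\end{equation}
As $\ell\le1$, we may assume that $h/m\le c_0$ for a small constant $c_0$. The constants implicit in Steps 1--3 do not depend on $c_0$. The gain over Theorem~\ref{thm:general} comes from showing that a whole neighborhood of $G$ is coupled to points near $x_0$.

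By \ref{H1}, $\|y\|\le\Lambda$ on $\Omega_1$. Hence $a_i\le\Lambda$ and $V\lesssim a_1$. For $k\ge0$ put $R_k=2^kh$ and $G_k=\{y\in G:R_k\le g(y)<2R_k\}$. These sets partition $G$. Fix $k$ with $G_k\ne\emptyset$ and write $R=R_k$. By Lemma~\ref{lem:good},
\begin{equation}\label{eq:R}
R\lesssim\frac{hV}m,\qquad\frac R{a_1}\lesssim c_0,\qquad\int\|x\|_\nu\dd w_y(x)\le40R\quad\text{for }y\in G_k.
\end{equation}

\emph{Step 1: the sections $\cT_y$ for $y\in G_k$.} Let $\Gamma=\conv(\Omega_0)$, $T=\Gamma\cap\cT_y$ and $T'=T\cap\overline{\B(0,\delta)}$. These sets are convex and contain $0$. Let $H>0$ be the maximum of $\xi(\cdot,y)$ over $\Gamma\cap\overline{\B(0,\delta)}$, attained at $x_*\in T'$.

By \eqref{eq:volume} and \eqref{eq:R}, $\int\|x\|\dd w_y\lesssim c_0$. For small $c_0$ this gives $w_y(T')\ge1/2$, and so $Z_y\le2\Lambda H^{s-1}|T'|$. By \ref{H3} and Lemma~\ref{lem:convex}(i), the density of $w_y$ is then $\gtrsim1/|T''|$ on $T''=(T'+x_*)/2$. Lemma~\ref{lem:convex}(ii) and \eqref{eq:R} show that $\|\cdot\|_\nu\lesssim R$ on $T''$. Since $x_*\in T''$, the same bound holds on $T'=2T''-x_*$. In particular $T'\subset\B(0,\delta/2)$ for small $c_0$, and convexity yields $T=T'$.

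Now apply Proposition~\ref{prop:key}, with the marginals exchanged, to the log-concave measure $\Lambda^{-1}\mathbf 1_T\dd x\le\lambda$. It gives $|T|\lesssim\ell^d$. On the other hand, \eqref{eq:system} gives $\ell^{2s+d}\le\Lambda H^s|T|$. We have shown that
\begin{equation}\label{eq:column}
\sup_{x\in T}\|x\|_\nu\lesssim R,\qquad H=\max_\Gamma\xi(\cdot,y)\gtrsim\ell^2.
\end{equation}

\emph{Step 2: nearby sections.} Choose $R'\approx R$ such that $\|x-x_*\|_\nu<R'$ on $\overline T$. Then
\[
\xi(x,y)\le H\Big(2-\frac{\|x-x_*\|_\nu}{R'}\Big)\qquad\text{for }x\in\Gamma.
\]
This is clear when $\|x-x_*\|_\nu\le R'$. Otherwise it follows from concavity along $[x_*,x]$, because $\xi(\cdot,y)\le0$ at the point of this segment at distance $R'$ from $x_*$.

Let $\|v\|\le Ha_1/(2R')$ and $x\in\Gamma$. The subgradient $b(y)$ lies in $\overline T$, so \eqref{eq:volume} gives
\[
\xi(x,y+v)\le\xi(x,y)+\langle x-b(y),v\rangle\le\frac H2\Big(5-\frac{\|x-x_*\|_\nu}{R'}\Big).
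\]
Thus $\|\cdot\|_\nu\lesssim R$ on $\cT_{y+v}\cap\Omega_0$. By \eqref{eq:column}, this applies to all $y\in G_k$ and all $\|v\|\le t$, where
\[
t=c\,\ell^2a_1/R
\]
and $c>0$ is a suitable constant. Since $\pi_\e$ is a coupling concentrated on $\{\xi>0\}$, we conclude that
\begin{equation}\label{eq:neighborhood}
\mu\big(G_k+\B(0,t)\big)\le\lambda\big(\{\|x\|_\nu\le CR\}\big)\lesssim R^d/V.
\end{equation}
Here $R^d/V\le(R/a_1)^d\lesssim c_0^d$. For small $c_0$, \ref{H2} therefore forces $t\le1$.

\emph{Step 3: covering.} Take a maximal $2t$-separated subset of $G_k$, with $n$ points. By \ref{H2} and \eqref{eq:neighborhood}, $nt^d\lesssim R^d/V$. The cubes of side $4t$ centered at these points cover $G_k$. For each such cube $P$, Lemma~\ref{lem:convex}(iii) and $t\le1$ give
\[
R\,|G_k\cap P|\le\int_{G\cap P}g\dd y\le h|P|+\Lambda\sum_i\int_{P\cap\{0<u\le8h\}}|\partial_iu|\dd y\lesssim h\,t^{d-1}.
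\]
Consequently
\[
|G_k|\lesssim\frac{R_k^d}{Vt^d}\cdot\frac{ht^{d-1}}{R_k}\approx\frac{h\,R_k^d}{\ell^2a_1V}.
\]
Summing this geometric series over the indices with $R_k\lesssim hV/m$, we get
\[
\frac m2\le\mu(G)\lesssim\frac{h}{\ell^2a_1V}\Big(\frac{hV}m\Big)^d=\frac{h^{d+1}}{\ell^2m^d}\cdot\frac{V^{d-1}}{a_1}.
\]
Since $d\ge2$ and $V\lesssim a_1\lesssim1$, the last factor is bounded. This proves \eqref{eq:goal}. Optimality is shown in Section~\ref{sec:examples}.\qed

\subsection{Proof of Theorem~\ref{thm:convexity}}

If $\Omega_1$ is convex, Theorem~\ref{thm:mixture} applies with $N=1$. Suppose that it is not. We will cut $N$ small pieces out of $\Omega_1$ with a polytope $K$, and construct a source for $\mu|_K$ in which one row contains all the pieces. Lemma~\ref{lem:approx}(ii) then transfers the example to $\mu$.

A closed, connected, locally convex set is convex, by Tietze's theorem. Hence $\partial\Omega_1$ has a negative principal curvature at some point. In suitable coordinates $y=(y_1,y'',y_d)$, with $y''\in\R^{d-2}$, the set $\Omega_1$ agrees in a cube $[-r,r]^d$ with $\{y_d\le f(y_1,y'')\}$, where
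\[
f(0)=0,\qquad\|\nabla f\|\le\tfrac12,\qquad\partial_{11}f\approx1.
\]
Fix $N\ge2$, and let $\tau>0$ be small depending on $N$. Implicit constants depend only on $d,p,\mu$. Constants $c_N,C_N>0$ may also depend on $N$, but not on $\tau$.

\emph{Step 1: the target.} Let $f_0=f(\cdot,0)$ and $t_i=ir/(N+1)$ for $0\le i\le N+1$. Let $f_1$ be the piecewise affine interpolant of $f_0$ at these nodes. It is convex, and $f_1(t)-f_0(t)\approx|t-t_i|/N$ when $|t-t_i|\le t_1/2$ and $1\le i\le N$. Define
\[
K=\Big\{\tfrac{t_1}2\le y_1\le r-\tfrac{t_1}2,\quad y''\in[-\tfrac\tau d,\tfrac\tau d]^{d-2},\quad f_1(y_1)-\tau\le y_d\le r\Big\}\subset[-r,r]^d.
\]
On $K$ we have $|f(y_1,y'')-f_0(y_1)|\le\tau/2$. It follows that $K\cap\Omega_1$ is a disjoint union of compact sets $Y_1,\dots,Y_N$, with $z_i=(t_i,0,f_0(t_i))\in Y_i$ and
\[
\mu(Y_i)\approx v:=N\tau^d.
\]
Moreover, once $N^2\tau\le1$, Taylor's formula shows that every $y\in Y_i$ satisfies
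\begin{equation}\label{eq:Yi}
|y_1-t_i|\lesssim N\tau,\qquad\|y''\|\le\tau,\qquad|y_d-f_0(t_i)-f_0'(t_i)(y_1-t_i)|\lesssim\tau.
\end{equation}

\emph{Step 2: the source.} Put $\kappa=C_1N^{2/d}\tau$. For $1\le i\le N$ let
\[
X_i=\big\{\alpha\,(f_0'(t_i)+\vartheta,\ \zeta,\ -1):\ \kappa\le\alpha\le2\kappa,\ |\vartheta|\le c_1/N,\ \zeta\in[-1,1]^{d-2}\big\}.
\]
For a small constant $c_1$, the uniform convexity of $f_0$ and \eqref{eq:Yi} give, for $x\in X_i$,
\begin{equation}\label{eq:Xi}
\langle x,z_i-z_j\rangle\gtrsim\kappa/N^2\quad(j\ne i),\qquad|\langle x,y-z_i\rangle|\lesssim\kappa\tau\quad(y\in Y_i).
\end{equation}
The first inequality shows that the $X_i$ are disjoint. Since $|X_i|\approx\kappa^d/N=C_1^dv$, we can fix $C_1\ge1$ so that $|X_i|\ge\mu(Y_i)$. Let $X_0=\overline{\B(0,\tau^2)}$. For small $\tau$ it is disjoint from the other $X_i$, and $|X_0|<\min_i\mu(Y_i)$.

Let $\lambda$ be Lebesgue measure on $X_0$ plus, for each $i\ge1$, the uniform measure on $X_i$ of mass $\mu(Y_i)-|X_0|/N$. Then $\|\lambda\|_\infty\le1$ and $\lambda(\R^d)=\mu(K)$. We consider \eqref{ROT} for $(\lambda,\mu|_K)$, with $\e$ defined by
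\begin{equation}\label{eq:eps}
(q\e)^s=(C_2\kappa\tau)^sNv,
\end{equation}
where $C_2$ is a large constant chosen in Step 4.

\emph{Step 3: for $i\ge1$, the set $X_i$ is coupled only to $Y_i$.} The support of $\lambda$ lies in $\B(0,C_N\tau)$, so $\psi$ is $C_N\tau$-Lipschitz. Also $\diam Y_j\le C_N\tau$. Hence, for $x\in\Omega_0$, the oscillation of $\xi(x,\cdot)$ on each $Y_j$ is at most $C_N\tau^2$. By \eqref{eq:system} and \eqref{eq:eps}, $\min_{Y_k}\xi(x,\cdot)\le C_N\tau^2$, and so $\xi(x,z_k)\le C_N\tau^2$ for all $k$. If $\xi(x,\cdot)$ is positive somewhere on $Y_j$, we deduce that
\[
\psi(z_j)\le\psi(z_k)+\langle x,z_j-z_k\rangle+C_N\tau^2\qquad\text{for all }k.
\]
Write $i\to j$ if $\xi$ is positive somewhere on $X_i\times Y_j$. For small $\tau$, the last inequality and \eqref{eq:Xi} give
\begin{align*}
i\to j,\ \ i\ge1,\ \ i\ne j\quad&\Longrightarrow\quad\psi(z_j)\le\psi(z_i)-c_N\tau,\\
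0\to j\quad&\Longrightarrow\quad\psi(z_j)\le\min_k\psi(z_k)+C_N\tau^2.
\end{align*}
Suppose there is an arrow $i\to j$ of the first kind, and choose one with $\psi(z_i)$ maximal. By maximality, no arrow of the first kind ends at $i$. The second implication excludes $0\to i$ for small $\tau$. Thus $Y_i$ receives mass only from $X_i$, which is impossible because $\lambda(X_i)<\mu(Y_i)$. So there are no arrows of the first kind, and mass balance gives
\[
\pi_\e(X_0\times Y_i)=|X_0|/N\qquad\text{for }1\le i\le N.
\]

\emph{Step 4: conclusion.} By the last identity, $\rho_\e\ge1/(N\mu(Y_i))$ at some point of $X_0\times Y_i$. At that point $\xi\gtrsim C_2\kappa\tau$, by \eqref{eq:eps}. For $y\in Y_i$, Step 3 places the subgradient $b(y)$ in $\conv(X_0\cup X_i)$. By \eqref{eq:Xi}, the oscillation of $\psi$ on $Y_i$ is therefore $\lesssim\kappa\tau$. The oscillation of $\langle x,y\rangle-\varphi(x)$ on $X_0\times Y_i$ is $\lesssim\tau^2\le\kappa\tau$. None of these implicit constants depends on $C_2$ or $N$.

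We can thus fix $C_2$, independently of $N$, so that $\xi>0$ on $X_0\times Y_i$ for every $i$. Then $\M_\e(\lambda,\mu|_K)=\mu(K)\approx Nv$. Since $\kappa\tau\approx v^{2/d}$, \eqref{eq:eps} gives $\ell^d\approx N^{d/(2s+d)}v$. By Lemma~\ref{lem:approx}(ii),
\[
\ell^{-d}\M_\e^*(\mu)\ge\ell^{-d}\M^*_\e(\mu|_K)\gtrsim N^{\frac{2s}{2s+d}}.
\]
Let $\tau\to0$, so that $\e\to0$, and then let $N\to\infty$.\qed

\section{Radial examples}\label{sec:examples}

We now prove the optimality statements in Theorems~\ref{thm:general} and~\ref{thm:lipschitz}. Let $\lambda$ be uniform on the unit ball, and let $\mu$ be a rotation invariant probability measure on $\{1\le\|y\|\le3\}$. For an orthogonal matrix $O$, the pair $(\varphi\circ O,\psi\circ O)$ is again a pair of potentials. By Proposition~\ref{prop:system} it differs from $(\varphi,\psi)$ by constants, which vanish as one sees at the origin. Hence $\psi(y)=\Psi(\|y\|)$, where $\Psi$ is convex, nondecreasing and $1$-Lipschitz.

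\begin{lemma}\label{lem:radial}
Let $r\ge1$, $0<4t\le\sigma$ and $r+t+\sigma\le2$. Suppose that $\mu$ has density $\approx1$ on the shell $A=\{r\le\|y\|\le r+t\}$, and that
\[
\mu(\|y\|<r)\le\frac{\e^s}2,\qquad\mu(\|y\|\le r+t+\sigma)\lesssim t,\qquad\e^s\le(t^{1/d}\sigma)^s\,t\,\sigma^{\frac{d-1}2}.
\]
Then $\mu(\cS_0)\gtrsim\min\{t,(\e\,t^{-1/d})^{1/p}\}$. The constant depends only on $d$, $p$ and the constants in the assumptions.
\end{lemma}

\begin{proof}
Let $R\in[0,1]$ be the right derivative of $\Psi$ at $r+t$. We claim that $R\lesssim t^{1/d}$. This is clear if $(R/2)^d=\lambda(\B(0,R/2))$ is at most $\mu(\|y\|\le r+t+\sigma)$. Otherwise, since $\pi_\e$ is a coupling, there are points with
\[
0<\|x\|<R/2,\qquad\|y\|>r+t+\sigma,\qquad\xi(x,y)>0.
\]
Let $e=x/\|x\|$. The function $a\mapsto\xi(x,ae)$ is positive at $a=\|y\|$ and has slope at most $-R/2$ on $[r+t,\infty)$. So $\xi(x,(r+t)e)\ge R\sigma/2$. For $a\in[r,r+t]$ and unit vectors $\omega$ with $\|\omega-e\|^2\le\sigma/4$, the monotonicity of $\Psi$ gives
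\[
\xi(x,a\omega)\ge\xi(x,(r+t)e)-\|x\|\big(t+\|\omega-e\|^2\big)\ge R\sigma/4.
\]
These points $a\omega$ form a set of $\mu$-measure $\approx t\sigma^{(d-1)/2}$. By \eqref{eq:system}, $(R\sigma)^st\sigma^{(d-1)/2}\lesssim\e^s$. The claim now follows from the assumption on $\e$.

Next consider the nonincreasing function $U(a)=-\varphi(0)-\Psi(a)$, for which $\xi(0,y)=U(\|y\|)$. If $U(r+t)>0$, then $A\subset\cS_0$ and we are done. Otherwise $U\le1$ on $[1,\infty)$, so $\{\|y\|<r\}$ contributes at most $\e^s/2$ to $\int\xi(0,\cdot)_+^s\dd\mu=(q\e)^s$. Hence $U(r)>0$, and $U$ has a first zero at $r+\tau$ for some $\tau\in(0,t]$. On $[r,r+\tau]$ we have $U\le R\tau$, and therefore $\e^s\lesssim(R\tau)^s\tau$. As $s+1=ps$, this gives $\mu(\cS_0)\gtrsim\tau\gtrsim(\e\,t^{-1/d})^{1/p}$.
\end{proof}

\paragraph{The annulus} Let $\mu$ be uniform on $\{1\le\|y\|\le2\}$. For small $\e$ take $r=1$, $t=\ell^{2d/(d+1)}$ and $\sigma=4t$. The lemma applies, because
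\[
(t^{1+1/d})^s\,t^{\frac{d+1}2}=\ell^{2s+d}=\e^s.
\]
We have $(\e t^{-1/d})^{1/p}=\ell^\beta$, and $\ell^\beta\le t$ since $\beta\ge2d/(d+1)$. Thus $\mu(\cS_0)\gtrsim\ell^\beta$. Conditions \ref{H1}--\ref{H3} hold for this pair, so \eqref{eq:lipschitz} gives the reverse inequality. This completes the proof of Theorem~\ref{thm:lipschitz}.

\paragraph{Thin shells} For $k\ge1$ let $r_k=1+2^{-k}$ and $\sigma_k=2^{-k-1}$. Given numbers $0<t_k\le\sigma_k^{d+1}$, let $\mu$ be uniform on the closure of
\[
\{2\le\|y\|\le3\}\cup\bigcup_{k\ge1}\{r_k\le\|y\|\le r_k+t_k\}.
\]
Its density on this set lies between two positive dimensional constants. Put $\e_k=t_k^{p+1/d}$, and let $t_k$ decrease so fast that $\mu(\|y\|<r_k)\le\e_k^s/2$ for all $k$. Since $r_k+t_k+\sigma_k<1+2^{1-k}$, we also have $\mu(\|y\|\le r_k+t_k+\sigma_k)\lesssim t_k$. Finally,
\[
\e_k^s=t_k^{s/d}\,t_k\,t_k^s\le(t_k^{1/d}\sigma_k)^s\,t_k\,\sigma_k^{\frac{d-1}2}.
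\]
For $\e=\e_k$, Lemma~\ref{lem:radial} yields $\mu(\cS_0)\gtrsim t_k=\e_k^{d/(dp+1)}$. This completes the proof of Theorem~\ref{thm:general}.

\appendix
\section{Truncation and restriction}\label{app}

\begin{lemma}\label{lem:approx}
Fix $\e>0$.
\begin{enumerate}[label=\rm(\roman*)]
\item Let $\lambda,\mu$ be probability measures with finite second moments, and let $\lambda_n,\mu_n$ be their normalized restrictions to $B_n=\B(0,n)$. Then $\M_\e(\lambda,\mu)\le\limsup_n\M_\e(\lambda_n,\mu_n)$.
\item Let $\mu$ be a finite, absolutely continuous measure with compact support. If $K$ is a finite intersection of closed half-spaces and $\mu(K)>0$, then $\M_\e^*(\mu|_K)\le\M^*_\e(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\rho\ge0$ let
\[
J(\rho)=\int\Big(\frac12\|x-y\|^2\rho+\frac\e{p-1}\rho^p\Big)\dd(\lambda\otimes\mu).
\]
Both terms are weakly lower semicontinuous on nonnegative functions in $L^p(\lambda\otimes\mu)$, and $J$ is coercive and strictly convex. In particular, \eqref{ROT} has a unique minimizer when the second moments are finite.

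Both parts use the following observation. Suppose that $\rho$ is the unique minimizer of $J$ in some class, that $\limsup_nJ(\rho_n)\le J(\rho)<\infty$, and that all weak limit points of $(\rho_n)$ lie in the class. Then $\rho_n\to\rho$ weakly and each term of $J$ converges. So the $L^p$ norms converge, and the convergence is strong. Along a subsequence it holds almost everywhere, and Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\esssup_x\mu(\rho(x,\cdot)>0)\le\limsup_n\ \esssup_x\mu(\rho_n(x,\cdot)>0).
\end{equation}

(i) Let $\rho_n$ be the density, with respect to $\lambda\otimes\mu$, of the optimal plan for $(\lambda_n,\mu_n)$. Its weak limit points are densities of couplings of $\lambda$ and $\mu$. Fix $\eta\in(0,1)$. The marginals of $(1-\eta)\pi_\e|_{B_n\times B_n}$ fall short of $\lambda_n$ and $\mu_n$ by nonnegative measures $\alpha_n\lambda$ and $\alpha_n'\mu$, of common mass $\eta_n\to\eta$. The functions $\alpha_n,\alpha_n'$ are uniformly bounded and tend to $\eta$ almost everywhere. Hence
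\[
\tilde\rho_n(x,y)=(1-\eta)\rho_\e(x,y)\mathbf 1_{B_n\times B_n}(x,y)+\alpha_n(x)\alpha_n'(y)/\eta_n
\]
defines a coupling of $\lambda_n$ and $\mu_n$. Optimality and dominated convergence give
\[
\big(\lambda(B_n)\mu(B_n)\big)^{p-1}J(\rho_n)\le J(\tilde\rho_n)\longrightarrow J\big((1-\eta)\rho_\e+\eta\big)\le(1-\eta)J(\rho_\e)+\eta J(1).
\]
Letting $\eta\to0$ shows that $\limsup_nJ(\rho_n)\le J(\rho_\e)$, and \eqref{eq:fatou} applies.

(ii) By induction we may assume that $K=\{\langle e,y\rangle\le a\}$ and $\mu(K^c)>0$. Let $\lambda'$ be admissible in the definition of $\M^*_\e(\mu|_K)$. Let $\lambda''$ be Lebesgue measure on a ball of volume $\mu(K^c)$ disjoint from the support of $\lambda'$, and put $\lambda=\lambda'+\lambda''$. Let $\lambda_n$ be obtained from $\lambda$ by translating $\lambda''$ by $ne$. For large $n$ it is admissible in the definition of $\M_\e^*(\mu)$.

After undoing the translation, the optimal density $\rho_n$ for $(\lambda_n,\mu)$ minimizes $J+nI$ among densities of couplings of $\lambda$ and $\mu$, where
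\[
I(\rho)=\int(\langle e,y\rangle-a)_+\dd\mu(y)-\int(\langle e,y\rangle-a)\,\rho\dd(\lambda''\otimes\mu).
\]
The functional $I$ is weakly continuous and nonnegative on couplings. It vanishes exactly when $\lambda''$ is coupled to $\mu|_{K^c}$, and hence $\lambda'$ to $\mu|_K$. On $\{I=0\}$ the functional $J$ splits into two independent problems. Its unique minimizer $\rho$ there is thus formed by the optimal densities for $(\lambda',\mu|_K)$ and $(\lambda'',\mu|_{K^c})$. From $J(\rho_n)+nI(\rho_n)\le J(\rho)$ we get $J(\rho_n)\le J(\rho)$ and $I(\rho_n)\to0$. So \eqref{eq:fatou} applies and gives $\M_\e(\lambda',\mu|_K)\le\M_\e^*(\mu)$.
\end{proof}

\end{document}
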